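\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,paralist,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\vecb}[1]{\mathbf{#1}}
\newcommand{\expert}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kl}{\mathrm{d_{KL}}}
\newcommand{\tv}{\mathrm{d_{TV}}}
\newcommand{\hel}{\mathrm{d}_{\mathrm{H}}}

\title{Generalized Thompson Sampling with\\ Any Number of Pulls per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li (2013) showed that Generalized Thompson Sampling has regret $O(K^{1/3}T^{2/3}\sqrt{\ln(1/p_1)})$ in $K$-armed bandits with adversarial contexts, where $p_1$ is the prior weight of the correct expert. The optimal $\sqrt{KT}$ rate is known when one arm is pulled per step. We prove that this rate holds when the learner may pull arms adaptively, any number of times per step, and is paid an arbitrary bounded function of the outcomes. With an optimistic term in the weight update, the regret is at most $\lambda^{-1}\ln(1/p_1)+256\lambda KT$ for any choice of $\lambda>0$. For contextual Markov decision processes with $S$ states, $A$ actions and $N$ candidate models, this gives $32\sqrt{SAT\ln N}$, with no dependence on the episode length and no other logarithm. We also show that the minimax regret has the same order, $\sqrt{KT\ln(N/K)}$, as with a single pull, and that no loss function brings Li's unmodified algorithm below $T^{2/3}$.
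\end{abstract}

\section{Introduction}

Thompson Sampling~\cite{Thompson} draws a model from the posterior and acts as if that model were true. Li~\cite{Li} generalized it by replacing the Bayes update with an exponentiated update for a general loss. His main result concerns $K$ arms, adversarial contexts, and $N$ experts, one of which predicts the rewards correctly. If that expert has prior weight $p_1$, the regret under the square loss is $O(K^{1/3}T^{2/3}\sqrt{\ln(1/p_1)})$. He asked whether the exponent $2/3$ could be lowered to $1/2$, and whether the guarantee extends to posterior sampling in reinforcement learning~\cite{Strens}.

With one pull per step, the best possible rate is now known. EXP4~\cite{Auer}, SquareCB~\cite{FR} and Feel-Good Thompson Sampling~\cite{Zhang} all have regret $O(\sqrt{KT\ln N})$. The last of these also has prior-dependent and high-probability bounds~\cite{Zhang,LZG}. Kale~\cite{Kale} replaced $\ln N$ by $\ln(N/K)$, and Chase, Ito and Mehalel~\cite{CIM} proved a matching lower bound.

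In reinforcement learning a step is an episode, during which the learner pulls $H$ of the $K=SA$ state--action pairs. Normalize the total reward of an episode to $[0,1]$. The bounds of Foster et al.~\cite{FKQR} and Levy et al.~\cite{LCCM} for adversarial contexts then exceed the bandit rate by a factor polynomial in $H$. Such factors also appear in the analyses of optimistic posterior sampling~\cite{AZ,Zhong} and in information-ratio bounds~\cite{HL}. For stochastic contextual MDPs, a recent preprint~\cite{CMDP} gives near-minimax bounds with additional factors logarithmic in $T$.

Whether long episodes must be costly was asked by Jiang and Agarwal~\cite{JA}. For one fixed tabular MDP, there are bounds with a near-optimal leading term that are polylogarithmic in $H$~\cite{ZJD21}, and bounds independent of $H$ with a larger dependence on $S$ and $A$~\cite{LWY,ZJD22}. Closest to our setting, Wang et al.~\cite{WZLS} obtain polylogarithmic dependence on $H$ for a finite class of models. Their bound involves the eluder dimension of the class, which can grow with the number of contexts.

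This paper proves a bound of Li's type at the optimal rate, without the restriction to one pull per step. In each step the learner runs a decision tree of arbitrary depth, whose nodes pull arms and whose leaves carry arbitrary payoffs in $[0,1]$. Theorem~\ref{thm:main} treats general losses. For the logarithmic loss it gives
\[
R(T)\le \frac1\lambda\ln\frac1{p_1}+256\,\lambda KT ,
\]
where $\lambda>0$ is a parameter of the algorithm. The depth does not appear, and the loss need not be bounded. At depth one this is the known rate. The improvement over the work above is that the same bound holds at every depth. To our knowledge, it is the first bound of order $\sqrt{SAT\ln N}$ for contextual MDPs that has no other factor. We complement it in two ways. Theorem~\ref{thm:bayes} gives a depth-independent bound for exact Thompson Sampling, which determines the minimax rate. Proposition~\ref{prop:lower} shows that a change to Li's algorithm is needed even at depth one.

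The proof rests on a \emph{truncated decoupling} inequality, Lemma~\ref{lem:decouple}. However long an episode is, it can remove no more than the whole weight of a wrong expert. Progress is therefore measured by a sum of prediction errors truncated at one. We show that the usual decoupling of an expert's errors from its own actions survives this truncation at a constant cost, provided it is applied to individual paths and not to their averages.

\section{Preliminaries}

Let $\mathcal X$ be a set of contexts, $\mathcal A$ a set of $K\ge2$ arms, and $\mathcal Y$ a finite set of outcomes. Pulling arm $a$ in context $x$ produces an independent outcome from an unknown distribution $\mu(x,a)$, with probabilities $\mu(y|x,a)$.

A \emph{plan} is a finite rooted tree. Each internal node is labeled by an arm and has one child for each outcome. Each leaf is labeled by a payoff in $[0,1]$. To run a plan, one starts at the root, pulls the arm at the current node, and moves to the child given by the outcome, until a leaf is reached. Every context $x$ comes with a known, finite, nonempty set $\Pi(x)$ of plans. At step $t=1,\ldots,T$:
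\begin{compactitem}
\item An adversary, who may use $\mu$ and the past, reveals a context $x_t$.
\item The learner runs a plan $\pi_t\in\Pi(x_t)$, observes its path $(a_{t,k},y_{t,k})_{k\le m_t}$, and receives the payoff at the leaf.
\end{compactitem}
No bound below depends on the depth or number of plans, or on the size of $\mathcal X$ or $\mathcal Y$.

Li's setting has $\mathcal Y=\{0,1\}$, and its plans are the $K$ trees of depth one whose payoff equals the outcome. In a \emph{contextual MDP}, the arms are the $SA$ state--action pairs, a view also taken in~\cite{Liu}. An outcome consists of a reward and a next state. The context determines the initial state and the episode length $H$, and the plans are the deterministic policies unrolled to depth $H$. As in~\cite{JA}, rewards are nonnegative and their total is almost surely at most one. The payoff is the total reward, capped at one on impossible paths. Time-dependent dynamics are covered by making time part of the state. The model also allows payoffs that are not sums, such as the indicator that a sequence of goals is completed.

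Expert $i\in\{1,\ldots,N\}$ predicts an outcome distribution $f_i(x,a)$. Write $P_i^\pi$ for the law of the path of $\pi$ under these predictions, with the context understood, and $V_i(x,\pi)$ for the expected payoff. The expert recommends a plan $\expert_i(x)$ attaining $v_i(x)=\max_{\pi\in\Pi(x)}V_i(x,\pi)$. Define $P_\mu^\pi$, $V_\mu$ and $v_\mu$ in the same way from $\mu$, and let $\E^\pi$ denote expectation under $P_\mu^\pi$. The regret is
\[
R(T)=\E\sum_{t=1}^T\bigl(v_\mu(x_t)-V_\mu(x_t,\pi_t)\bigr).
\]
The learner has a prior $\vecb p$ with positive entries. Except in Corollary~\ref{cor:agnostic}, we assume that some expert is correct, and in the analysis we number the experts so that $f_1=\mu$. If the correct expert is drawn from a distribution $\vecb p^*$, the average of $R(T)$ is the Bayes regret $R(T,\vecb p^*)$.

We write $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The total variation distance is $\tv$, the KL-divergence is $\kl$, and the Hellinger distance is given by $\hel^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2=1-\sum\sqrt{PQ}$. Recall that $\tv\le\sqrt2\,\hel$.

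\section{Generalized Thompson Sampling with Optimism}

Algorithm~1 of~\cite{Li} pulls a uniformly random arm with probability $\gamma$. Otherwise it follows an expert drawn in proportion to the weights. It then multiplies the weight of expert $i$ by $\exp(-\eta\,\ell(f_i(x_t,a_t),y_t))$, where $\ell$ is a loss function. Zhang~\cite{Zhang} showed that the case $\gamma=0$ can explore too little. The next result, proved in Appendix~\ref{app:lower}, shows that no choice of mixing rate and loss closes the gap.

\begin{proposition}\label{prop:lower}
There is a constant $c>0$ such that, for all large $T$, some class of $T^2+1$ experts, with two contexts, two arms and one pull per step, has the following property. For every $\ell:(0,1)\times\{0,1\}\to\Rset$, $\eta>0$ and $\gamma\in[0,1]$, Algorithm~1 of~\cite{Li} with the uniform prior has $R(T)\ge cT^{2/3}$ for some correct expert and some context sequence.
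\end{proposition}

We therefore replace uniform mixing by Zhang's optimistic term, which favors experts that promise a high payoff. The result is Algorithm~\ref{alg:gts}. Updates of this form were used for reinforcement learning in~\cite{AZ,Zhong}; our contribution is the analysis.

\begin{algorithm}[h]
\caption{Generalized Thompson Sampling with optimism}\label{alg:gts}
\begin{algorithmic}
\STATE \textbf{Input:} loss $\ell$, parameters $\eta,\lambda>0$, experts $f_1,\ldots,f_N$, prior $\vecb p$
\STATE Set $w_{i,1}=p_i$ for all $i$
\FOR{$t=1,\ldots,T$}
\STATE Observe $x_t$ and draw an index $j$ with probability proportional to $w_{j,t}$
\STATE Run the plan $\expert_j(x_t)$ and record its path $(a_{t,k},y_{t,k})_{k\le m_t}$
\STATE For all $i$, set
$w_{i,t+1}=w_{i,t}\exp\bigl(\lambda v_i(x_t)-\eta\sum_{k\le m_t}\ell(f_i(x_t,a_{t,k}),y_{t,k})\bigr)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

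The losses along a path are summed, and $\eta$ will not shrink with the length of the path. The loss may equal $+\infty$, but we require $\ell(\mu(x,a),y)$ to be finite when $\mu(y|x,a)>0$.

\section{Analysis}

We use the following notation.
\begin{compactitem}
\item $F_t$ is the history up to and including $x_t$.
\item $W_t=\sum_iw_{i,t}$ is the total weight, and $\bar w_{i,t}=w_{i,t}/W_t$.
\item $\bar\Delta_t=v_\mu(x_t)-\sum_i\bar w_{i,t}V_\mu(x_t,\expert_i(x_t))\in[0,1]$ is the expected regret of step $t$ given $F_t$.
\item $\hat l_i(y|x,a)=\ell(f_i(x,a),y)-\ell(\mu(x,a),y)$ is the shifted loss, and $L_i=\sum_k\hat l_i(y_k|x,a_k)$ is its sum along a path.
\end{compactitem}

\subsection{Main Theorem}

We need two conditions on the loss. They involve finite numbers $g_i(x,a)\ge0$, which measure the error of expert $i$ on arm $a$, and their sum $G_i=\sum_kg_i(x,a_k)$ along a path.
\begin{compactitem}
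\item[(A1)] (Exponential moment) For all $i,x,a$, we have $\E_{y\sim\mu(x,a)}\exp(-2\eta\,\hat l_i(y|x,a))\le\exp(-g_i(x,a))$.
\item[(A2)] (Informativeness) There is $\kappa\ge1$ such that $V_i(x,\pi)-V_\mu(x,\pi)\le\kappa\,\E^\pi\sqrt{1\wedge G_i}$ for all $i$, $x$ and $\pi\in\Pi(x)$.
\end{compactitem}
Condition (A1) follows from Li's conditions $|\hat l_i|\le1$ and $\E\hat l_i^2\le\kappa_2\E\hat l_i$. To see this, take $\eta=\frac12\wedge\frac1{4\kappa_2}$ and $g_i=\eta\E\hat l_i$, and use $e^{-z}\le1-z+z^2$ for $|z|\le1$. Condition (A2) takes the place of his informativeness condition and involves no exploration rate. Section~\ref{sec:log} shows that the logarithmic loss always satisfies both conditions with $\kappa=8$.

\begin{theorem}\label{thm:main}
Under (A1) and (A2), for every $\lambda>0$, Algorithm~\ref{alg:gts} satisfies
\[
R(T)\le\frac1\lambda\ln\frac1{p_1}+4\kappa^2\lambda KT .
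\]
Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$ we have $\sum_{t\le T}\bar\Delta_t\le\frac1\lambda\ln\frac1{p_1\delta}+4\kappa^2\lambda KT$ for all $T$.
\end{theorem}

\begin{proof}
If $\lambda>1/5$, then $4\kappa^2\lambda K>1$ and both claims are trivial. Assume $\lambda\le1/5$. Multiplying all weights by a common factor does not affect the algorithm. So we may suppose that step $t$ multiplies $w_{i,t}$ by $\exp(\lambda d_i-\eta L_i)$, where $d_i=v_i(x_t)-v_\mu(x_t)\in[-1,1]$.

Condition on $F_t$. Write $\bar w_i=\bar w_{i,t}$ and $\pi_i=\expert_i(x_t)$, and define
\[
c_i=\sum_j\bar w_j\,\E^{\pi_j}[1\wedge G_i],\qquad \bar c=\sum_i\bar w_ic_i .
\]

We first bound the change in total weight. For any plan $\pi$, induction on its depth using (A1) gives
\begin{equation}\label{eq:path}
\E^\pi e^{-2\eta L_i+G_i}\le1 .
\end{equation}
We have $e^{-\eta L_i}\le\frac12e^{-2\eta L_i+G_i}+\frac12e^{-G_i}$ by the AM--GM inequality, and $e^{-G}\le1-(1-e^{-1})(1\wedge G)$ for $G\ge0$. Hence
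\[
\E^\pi e^{-\eta L_i}\le1-\tfrac12(1-e^{-1})\,\E^\pi[1\wedge G_i].
\]
Since $e^{-1/5}\le e^{\lambda d_i}\le1+\lambda d_i+\lambda^2$ and $\frac12(1-e^{-1})e^{-1/5}>\frac14$, it follows that
\begin{equation}\label{eq:weight}
\E\left[\frac{W_{t+1}}{W_t}\,\middle|\,F_t\right]
\le\sum_i\bar w_ie^{\lambda d_i}\Bigl(1-\tfrac12(1-e^{-1})c_i\Bigr)
\le1+\lambda\sum_i\bar w_id_i+\lambda^2-\frac{\bar c}4 .
\end{equation}

Next we bring in the regret. By the definitions and (A2),
\[
\bar\Delta_t+\sum_i\bar w_id_i=\sum_i\bar w_i\bigl(V_i(x_t,\pi_i)-V_\mu(x_t,\pi_i)\bigr)
\le\kappa\sum_i\bar w_i\,\E^{\pi_i}\sqrt{1\wedge G_i}.
\]
Draw $i$ from $\bar{\vecb w}$ and run $\pi_i$ under $\mu$. Let $\vecb n\in\Rset_+^K$ count the pulls of each arm, and put $\vecb g=g_i(x_t,\cdot)$, so that $G_i=\ip{\vecb n}{\vecb g}$. If $\vecb n'$ comes from an independent repetition of this experiment, then $\E[1\wedge\ip{\vecb n'}{\vecb g}]=\bar c$. Lemma~\ref{lem:decouple} below therefore gives
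\[
\lambda\Bigl(\bar\Delta_t+\sum_i\bar w_id_i\Bigr)\le\lambda\kappa\sqrt{(4K-2)\bar c}\le\lambda^2\kappa^2(4K-2)+\frac{\bar c}4 .
\]
Substituting this in \eqref{eq:weight} and using $\kappa\ge1$, we get $\E[W_{t+1}/W_t\mid F_t]\le\exp(-\lambda\bar\Delta_t+4\kappa^2\lambda^2K)$. Thus
\begin{equation}\label{eq:super}
M_T=W_{T+1}\exp\Bigl(\lambda\sum_{t\le T}\bar\Delta_t-4\kappa^2\lambda^2KT\Bigr)
\end{equation}
is a nonnegative supermartingale with $M_0=1$.

So far we have not used $f_1=\mu$. That assumption gives $d_1=L_1=0$ at every step, so $W_{T+1}\ge p_1$. The first claim now follows from $\E\ln M_T\le\ln\E M_T\le0$. The second follows from Ville's inequality, $\Pr(\sup_TM_T\ge1/\delta)\le\delta$.
\end{proof}

It remains to prove the lemma, which compares an expert's error on its own path with its error on an independent path. When $\vecb n$ is a coordinate vector, it is, up to the constant, the decoupling inequality of Russo and Van Roy~\cite{RVR} and Zhang~\cite{Zhang}. For general $\vecb n$, the truncation on the right obstructs their Cauchy--Schwarz argument. We use a sample of $2K$ copies and a sum of sensitivities in the sense of~\cite{LS10}. A combinatorial analogue is the fact that a low-rank matrix with nonzero diagonal cannot be sparse~\cite{GRW}.

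\begin{lemma}[Truncated decoupling]\label{lem:decouple}
Let $(\vecb n,\vecb g)$ be a random element of $\Rset_+^K\times\Rset_+^K$ with any joint law, and let $(\vecb n',\vecb g')$ be an independent copy. Then
\[
\Bigl(\E\sqrt{1\wedge\ip{\vecb n}{\vecb g}}\Bigr)^2\le(4K-2)\,\E\bigl[1\wedge\ip{\vecb n'}{\vecb g}\bigr].
\]
\end{lemma}

\begin{proof}
Put $b=1\wedge\ip{\vecb n}{\vecb g}$ and $s=\E\sqrt b$. We may assume $s>0$. Let $Q$ be the law with density $\sqrt b/s$ relative to the law of $(\vecb n,\vecb g)$. Under $Q$ we have $b>0$ almost surely, and we define
\[
\vecb u=\frac{\vecb n}{\sqrt b},\qquad \vecb z=\frac{\sqrt b\;\vecb g}{\ip{\vecb n}{\vecb g}} .
\]
Then $\ip{\vecb u}{\vecb z}=1$, and $\vecb z\le\vecb g/\sqrt b$ in every coordinate. Using primes for the second copy,
\begin{equation}\label{eq:theta}
\theta:=\E_{Q\otimes Q}\bigl[1\wedge\ip{\vecb u'}{\vecb z}\bigr]
\le\frac1{s^2}\E\bigl[\sqrt{bb'}\wedge\ip{\vecb n'}{\vecb g}\bigr]
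\le\frac1{s^2}\E\bigl[1\wedge\ip{\vecb n'}{\vecb g}\bigr].
\end{equation}

To bound $\theta$ from below, draw $(\vecb u_j,\vecb z_j)$ for $j=1,\ldots,2K$ independently under $Q$. Set
\[
\vecb U=\sum_j\vecb u_j,\qquad
\sigma_j=\sum_{a:\,U(a)>0}\frac{u_j(a)}{U(a)},\qquad
\zeta_j=\sum_{k\ne j}\ip{\vecb u_k}{\vecb z_j}.
\]
Then $\sum_j\sigma_j\le K$. Also $\vecb u_j\le\sigma_j\vecb U$ in every coordinate, so $1=\ip{\vecb u_j}{\vecb z_j}\le\sigma_j(1+\zeta_j)$. Consequently
\[
\sigma_j\ge\frac1{1+\zeta_j}\ge1-(1\wedge\zeta_j)\ge1-\sum_{k\ne j}\bigl(1\wedge\ip{\vecb u_k}{\vecb z_j}\bigr).
\]
Summing over $j$ and taking expectations gives $K\ge2K-2K(2K-1)\theta$. So $\theta\ge1/(4K-2)$, and \eqref{eq:theta} completes the proof.
\end{proof}

The theorem gives the following counterparts of Li's two corollaries. The tunings use neither $p_1$ nor $\vecb p^*$.

\begin{corollary}\label{cor:tuned}
Assume (A1) and (A2). For any $B>0$, the choice $\lambda=\sqrt{B/(4\kappa^2KT)}$ gives
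\[
R(T)\le2\kappa\sqrt{KT}\left(\sqrt B+\frac{\ln(1/p_1)}{\sqrt B}\right).
\]
The choice $\lambda=K^{-2/3}T^{-1/3}$ gives Li's rate, $R(T)\le\bigl(\sqrt{\ln(1/p_1)}+4\kappa^2\bigr)K^{1/3}T^{2/3}$.
\end{corollary}

\begin{proof}
Substitute in Theorem~\ref{thm:main}. For the second claim, also use $R(T)\le T$ and $T\wedge(a+b)\le\sqrt{Ta}+b$.
\end{proof}

\begin{corollary}
Suppose (A1) and (A2) hold whichever expert is correct. For every $\vecb p^*$, with entropy $\mathrm{Ent}(\vecb p^*)$,
\[
R(T,\vecb p^*)\le\frac{\mathrm{Ent}(\vecb p^*)+\kl(\vecb p^*,\vecb p)}\lambda+4\kappa^2\lambda KT .
\]
\end{corollary}

\begin{proof}
Average Theorem~\ref{thm:main} over $\vecb p^*$. The numerator equals $\sum_ip_i^*\ln(1/p_i)$.
\end{proof}

\subsection{Square Loss}

Let $\mathcal Y=\{0,1\}$, identify distributions with their means, and take $\ell(f,y)=(f-y)^2$ and $\eta=1/2$. With $\epsilon=f_i(x,a)-\mu(x,a)$, the shifted loss is $\epsilon^2-2\epsilon(y-\mu(x,a))$. Hoeffding's lemma gives (A1) with $g_i=\epsilon^2/2$.

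For a plan of depth one, $V_i-V_\mu\le|\epsilon|$, so (A2) holds with $\kappa=\sqrt2$. In Li's setting we therefore get $R(T)\le\lambda^{-1}\ln(1/p_1)+8\lambda KT$, which recovers Zhang's rate~\cite{Zhang}.

For arbitrary depth, note that $\hel^2(f_i,\mu)\le g_i/(\mu(1-\mu))$ at each $(x,a)$. If $\mu(1-\mu)\ge\beta>0$ everywhere, Lemma~\ref{lem:tv} below gives (A2) with $\kappa=8/\sqrt\beta$.

\subsection{Logarithmic Loss}\label{sec:log}

Take $\ell(f,y)=\ln(1/f(y))$, $\eta=1/4$ and $g_i(x,a)=\hel^2(f_i(x,a),\mu(x,a))$. Condition (A1) holds because
\[
\E_{y\sim\mu(x,a)}e^{-\hat l_i/2}=\sum_y\sqrt{f_i(y|x,a)\,\mu(y|x,a)}=1-g_i(x,a)\le e^{-g_i(x,a)} .
\]
Since payoffs lie in $[0,1]$, Condition (A2) follows from the next lemma. Bounds on total variation by sums of conditional Hellinger distances go back to Kabanov, Liptser and Shiryaev~\cite{KLS}, and the stopping argument below is Lenglart's~\cite{Lenglart}. We need the square root \emph{inside} the expectation in order to apply Lemma~\ref{lem:decouple}.

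\begin{lemma}\label{lem:tv}
For any $\mu$ and $f_i$, any context and any plan $\pi$, with $g_i$ as above,
\[
\tv(P_i^\pi,P_\mu^\pi)\le8\,\E^\pi\sqrt{1\wedge G_i}.
\]
\end{lemma}

\begin{proof}
Work under $P_\mu^\pi$, and write $G=G_i$ and $h_k=g_i(x,a_k)$. Let
\[
X_k=\sqrt{\frac{f_i(y_k|x,a_k)}{\mu(y_k|x,a_k)}},\qquad Y_k=X_1\cdots X_k,\qquad Y_0=1,
\]
and let $Y$ be the value of $Y_k$ at the leaf. Put $D=(1-Y)_+\in[0,1]$. Since $Y^2$ is the likelihood ratio of the path,
\[
\tv(P_i^\pi,P_\mu^\pi)=\E(1-Y^2)_+\le2\,\E D .
\]

Given the first $k-1$ outcomes, $h_k$ is determined, $\E X_k=1-h_k$, and $\E X_k^2\le1$. For $0\le r\le1$, this gives $\E(1-rX_k)_+^2\le(1-r)^2+2h_k$. For $r>1$, it gives $\E(1-rX_k)_+^2\le\E(1-X_k)_+^2\le2h_k$. Hence $(1-Y_k)_+^2-2\sum_{j\le k}h_j$ is a supermartingale starting at zero.

Fix $u\in(0,1)$. Stop just before the first pull that would make $\sum_jh_j$ exceed $u^2/4$, or at the leaf if there is no such pull. This is a bounded stopping time, because the next arm is known before it is pulled. The stopped sum is at most $G\wedge(u^2/4)$, and the leaf is reached whenever $G\le u^2/4$. Optional stopping and Markov's inequality yield
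\[
\Pr(D>u)\le\Pr\bigl(2\sqrt G>u\bigr)+2\,\E\left[\frac G{u^2}\wedge\frac14\right].
\]
Integrate over $u\in(0,1)$. Since $\int_0^\infty(Gu^{-2}\wedge\frac14)\,du=\sqrt G$, we obtain
\[
\E D\le\E\bigl[1\wedge2\sqrt G\bigr]+2\,\E\bigl[\tfrac14\wedge\sqrt G\bigr]\le4\,\E\sqrt{1\wedge G}.\qedhere
\]
\end{proof}

Both conditions are now verified, with no assumption on the size of the loss. Theorem~\ref{thm:main} and Corollary~\ref{cor:tuned}, with $\kappa=8$ and $B=\ln N$, give the following.

\begin{corollary}\label{cor:log}
With the logarithmic loss and $\eta=1/4$, Algorithm~\ref{alg:gts} satisfies
\[
R(T)\le\frac1\lambda\ln\frac1{p_1}+256\,\lambda KT
\]
for plans of any depth. In a contextual MDP with $S$ states, $A$ actions, $N\ge2$ experts and arbitrary episode lengths, the uniform prior and $\lambda=\frac1{16}\sqrt{\ln N/(SAT)}$ give $R(T)\le32\sqrt{SAT\ln N}$.
\end{corollary}

As in~\cite{Zhang}, the weight of the correct expert can be replaced by the weight of a neighborhood of $\mu$, and then no expert needs to be correct.

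\begin{corollary}\label{cor:agnostic}
Let $\mu$ be arbitrary and $\varepsilon\ge0$. Let $\mathcal N$ be a nonempty set of experts such that $\kl(P_\mu^\pi,P_i^\pi)\le\varepsilon^2$ for all $i\in\mathcal N$, all $x$ and all $\pi\in\Pi(x)$. With the logarithmic loss and $\eta=1/4$,
\[
R(T)\le\frac1\lambda\ln\frac1{\vecb p(\mathcal N)}+256\,\lambda KT+\Bigl(\varepsilon+\frac{\varepsilon^2}{4\lambda}\Bigr)T .
\]
\end{corollary}

\begin{proof}
We may assume $\lambda\le1/5$. Experts in $\mathcal N$ keep positive weight almost surely, and \eqref{eq:super} is still a supermartingale. Let $\vecb q$ be $\vecb p$ conditioned on $\mathcal N$, and let $d_{i,t}$ and $L_{i,t}$ be the values of $d_i$ and $L_i$ at step $t$. By Jensen's inequality,
\[
\ln W_{T+1}\ge\ln\vecb p(\mathcal N)+\sum_{i\in\mathcal N}q_i\sum_{t\le T}\bigl(\lambda d_{i,t}-\tfrac14L_{i,t}\bigr).
\]
For $i\in\mathcal N$ we have $\E L_{i,t}\le\varepsilon^2$. Pinsker's inequality, applied to an optimal plan for $\mu$, gives $d_{i,t}\ge-\varepsilon$. Now use $\E\ln M_T\le0$.
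\end{proof}

\subsection{Exact Thompson Sampling and the Minimax Rate}

The same two lemmas apply to posterior sampling without optimism or tempering~\cite{Strens}. Suppose the correct expert and the adversary's strategy are drawn from a known joint law, under which the expert has distribution $\vecb p^*$. \emph{Exact Thompson Sampling} follows an expert drawn from the conditional law of the correct expert given $F_t$. If the contexts carry no additional information about that expert, this is Algorithm~\ref{alg:gts} with the logarithmic loss, $\vecb p=\vecb p^*$, $\eta=1$ and $\lambda=0$.

\begin{theorem}\label{thm:bayes}
For plans of any depth, exact Thompson Sampling satisfies
\[
R(T,\vecb p^*)\le120\sqrt{KT\sum_{i:\,p_i^*>0}p_i^*\ln\Bigl(e+\frac1{Kp_i^*}\Bigr)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:bayes}. A standard duality argument, as in~\cite{LS19}, turns this into a worst-case bound.

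\begin{corollary}\label{cor:minimax}
Let $\mathcal X$ be finite. For every $T$, $\vecb p$ and $\lambda>0$, there is a learner whose regret, against every adversary and for every correct expert $i$, is at most
\[
\frac1\lambda\ln\Bigl(e+\frac1{Kp_i}\Bigr)+7200\,\lambda KT .
\]
In particular, the minimax regret is at most $170\sqrt{KT\ln(e+N/K)}$.
\end{corollary}

\begin{proof}
Let $b_i=\ln(e+1/(Kp_i))\ge1$. Consider the finite zero-sum game in which one player picks a deterministic learner, the other picks $i$ and a deterministic adversary, and the first pays $R(T)-b_i/\lambda$. Fix a mixed strategy of the second player, with marginal $\vecb p^*$ on $i$. The sum in Theorem~\ref{thm:bayes} is at most
\[
\sum_{i:\,p_i^*>0}p_i^*\bigl(b_i+\ln(1+p_i/p_i^*)\bigr)\le1+\sum_ip_i^*b_i\le2\sum_ip_i^*b_i .
\]
Since $120\sqrt{2KTb}\le b/\lambda+7200\lambda KT$ for all $b\ge0$, exact Thompson Sampling pays at most $7200\lambda KT$ on average. The minimax theorem gives the first claim. For the second, take $\vecb p$ uniform and optimize $\lambda$.
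\end{proof}

This rate is optimal. Chase, Ito and Mehalel~\cite{CIM} prove that every algorithm for bandits with expert advice has regret $\Omega(\sqrt{KT\ln(N/K)})$ when $N\ge2K$ and $T\ge K\ln(N/K)$. For $K\ge3$ and $N\ge10K$, the instance in their proof lies in our model with depth one. The context is the advice vector. Each of their loss strategies has Bernoulli means determined by that vector, and under it the corresponding expert recommends the best arm. In this range, the worst-case minimax regret is therefore $\Theta(\sqrt{KT\ln(N/K)})$, both with one pull per step and with arbitrarily many.

The lower bound carries over to MDPs with $S,A\ge2$ and $H\ge1+\lceil\log_AS\rceil$. Arrange $S-1$ states in a balanced $A$-ary tree with known deterministic moves. The remaining $(S-1)(A-1)+1\ge SA/4$ state--action pairs of the tree serve as bandit arms and lead to an absorbing state.

\section{Discussions}

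In the worst case over expert classes, the cost of learning is governed by the number of arms and the prior weight of the correct expert. It does not depend on how many pulls a step contains, or on how their outcomes are combined into a payoff. For finite model classes with adversarial contexts, this answers the question of~\cite{JA}: an MDP with $SA$ state--action pairs is, up to a universal constant, no harder than a bandit with $SA$ arms. The proof uses no Bellman equation, which is why it allows payoffs that are not additive.

The results have limits. They do not replace the bounds of~\cite{ZJD21,LWY,ZJD22} for one completely unknown MDP, because a cover of all MDPs has $\ln N$ growing with $S$, $A$ and $\ln H$. Algorithm~\ref{alg:gts} solves a planning problem for every expert at every step, and the learner in Corollary~\ref{cor:minimax} is not explicit. Finally, $\lambda$ trades the regret under likely experts against the regret under unlikely ones. The lower bounds of Marinov and Zimmert~\cite{MZ} show that some trade-off of this kind is unavoidable even at depth one.

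Two questions remain. One is whether a simple weight update attains the bound of Corollary~\ref{cor:minimax}. The other is whether $T$ can be replaced by $\sum_tv_\mu(x_t)$ with no dependence on the depth and no additional logarithm.

\appendix

\section{Proof of Proposition~\ref{prop:lower}: A Lower Bound for Every Loss}\label{app:lower}

Let $\epsilon=T^{-1/3}$. In context $x^\circ$, all experts predict mean rewards $(\frac34,\frac14)$. In context $x^\bullet$, one expert, called $+$, predicts $(\frac12,\frac12+\epsilon)$. The other $T^2$ experts, called $-$, predict $(\frac12,\frac12-\epsilon)$. If the proposition fails, then along some sequence $T\to\infty$ there are choices of $(\ell,\eta,\gamma)$ with worst-case regret $o(T^{2/3})$. We derive a contradiction.

Repeating $x^\circ$ gives regret $\gamma T/4$, so $\gamma T=o(\epsilon^{-2})$. We can therefore choose integers $n$ and $m$ with
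\[
\gamma T+1=o(n),\qquad n=o(m),\qquad m=o(\epsilon^{-2}).
\]
From now on repeat $x^\bullet$, and let $\Pr_+$ and $\Pr_-$ refer to the two possible truths. Draw the outcomes of arm~2 in advance, as an infinite i.i.d.\ sequence. Pulls of arm~1 do not change the normalized weights. After $k$ pulls of arm~2, the odds of expert $+$ are $T^{-2}e^{S_k}$, where $S_k$ is a sum of $k$ i.i.d.\ terms, each a fixed affine function of one outcome. Let $\alpha$ and $\sigma^2$ be the mean and variance of one term under $\Pr_-$.

Let $E$ be the event that arm~2 is pulled at least $m$ times in the first $\lfloor T/2\rfloor$ steps. Under $\Pr_+$ each pull of arm~1 costs $\epsilon$, so the expected number of such pulls is $o(T)$. Markov's inequality gives $\Pr_+(E)\to1$.

While the current value of $S_k$ is at most $\ln T$, arm~2 is pulled with probability at most $\gamma+1/T$ per step. The expected number of pulls made in such states is thus at most $\gamma T+1$. On $E$, each $k<m$ with $S_k\le\ln T$ accounts for one of them. Hence
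\[
\sum_{k=n}^{2n-1}{\Pr}_+(S_k\le\ln T,\ E)\le\gamma T+1=o(n),
\]
and some $k\in[n,2n)$ has $\Pr_+(S_k\le\ln T)\to0$.

The events $E$ and $\{S_k\le\ln T\}$ are determined by the learner's random choices and the first $m$ outcomes of arm~2. The two laws of these outcomes have KL-divergence $O(m\epsilon^2)=o(1)$. By Pinsker's inequality, $\Pr_-(E)\to1$ and $\Pr_-(S_k\le\ln T)\to0$ as well.

It follows that $k\alpha\ge\ln T+\sigma\sqrt k$ for large $T$. Otherwise $\Pr_-(S_k\le\ln T)\ge\Pr_-(S_k\le k\alpha-\sigma\sqrt k)$. The right side is one if $\sigma=0$, and if $\sigma>0$ it is bounded away from zero by the central limit theorem for the binomial distribution. Therefore $\alpha\ge\ln T/(2n)$ and $\sigma^2\le2n\alpha^2$.

The maximal inequality for the reversed martingale $S_j/j$ now gives
\[
{\Pr}_-\bigl(S_j<j\alpha/2\text{ for some }j\ge m\bigr)\le\frac{4\sigma^2}{m\alpha^2}\le\frac{8n}m\to0 .
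\]
Also $m\alpha/2\ge2\ln T$ for large $T$. So, with $\Pr_-$-probability $1-o(1)$, expert $+$ has normalized weight at least $1/2$ at every step after $\lfloor T/2\rfloor$. Whenever it has that weight, arm~2 is pulled with probability at least $1/2$, at a cost of $\epsilon$. The regret under $\Pr_-$ is thus at least $(1-o(1))T^{2/3}/4$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:bayes}: Exact Thompson Sampling}\label{app:bayes}

We follow the information-ratio method~\cite{RVR}, in its contextual form~\cite{Neu} and with a general potential~\cite{LS19}. The use of a power potential to obtain $\ln(N/K)$ comes from~\cite{Kale}. The new ingredient is inequality~\eqref{eq:hel}, which has no dependence on the depth.

\paragraph{Decoupling in Hellinger distance.}
Fix a context, write $\pi_i=\expert_i(x)$, and let an expert $k$ play the role of $\mu$ in Section~\ref{sec:log}. For a plan $\pi$, let $Z=P_i^\pi/P_k^\pi$. Under $P_k^\pi$ we have $\E Z\le1$, and \eqref{eq:path} reads $\E[\sqrt Ze^{G_i}]\le1$. By the AM--GM inequality, $\sqrt Z\le\frac13(Z+\sqrt Ze^{G_i}+e^{-G_i})$. So
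\[
\hel^2(P_i^\pi,P_k^\pi)=1-\E\sqrt Z\ge\tfrac13\E[1-e^{-G_i}]\ge\tfrac15\E[1\wedge G_i].
\]
Combining this with Lemmas~\ref{lem:tv} and~\ref{lem:decouple}, for any probability vector $\vecb u$ we obtain
\begin{equation}\label{eq:hel}
\Bigl(\sum_iu_i\,\tv(P_i^{\pi_i},P_k^{\pi_i})\Bigr)^2\le1280K\sum_{i,j}u_iu_j\,\hel^2(P_i^{\pi_j},P_k^{\pi_j}).
\end{equation}
Both sides are homogeneous of degree two, so \eqref{eq:hel} holds for all nonnegative $\vecb u$.

\paragraph{The potential.}
Let $\Phi(\vecb w)=\sum_i\varphi(w_i)$, where $\varphi(0)=0$ and
\[
\varphi(u)=\begin{cases}u\ln\frac1{Ku}+3u,&0<u\le1/K,\\[2pt] 4\sqrt{u/K}-1/K,&u\ge1/K.\end{cases}
\]
The function $\varphi$ is concave, and $0\le\varphi(u)\le5u\ln(e+1/(Ku))$. It is continuously differentiable for $u>0$, with $-\varphi''(u)=r(u)/u$, where $r(u)=1\wedge(Ku)^{-1/2}$. We claim that, for $u>0$ and $u'\ge0$,
\begin{equation}\label{eq:breg}
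\varphi(u)+\varphi'(u)(u'-u)-\varphi(u')=\int_u^{u'}(u'-z)\frac{r(z)}z\,dz\ge r(u)\bigl(\sqrt{u'}-\sqrt u\bigr)^2 .
\end{equation}
If $u'\ge u$, then $r(z)\ge r(u)\sqrt{u/z}$ on the interval, so the integral is at least $2r(u)(\sqrt{u'}-\sqrt u)^2$. If $u'<u$, then $r(z)\ge r(u)$ on the interval, so the integral is at least $r(u)\int_{u'}^u(1-\sqrt{u'/z})\,dz=r(u)(\sqrt u-\sqrt{u'})^2$.

\paragraph{Progress in one step.}
Condition on $F_t$, let $\vecb w$ be the posterior, and discard experts of weight zero. Put
\[
\bar P^\pi=\sum_iw_iP_i^\pi,\qquad
D_i=\sum_jw_j\,\hel^2(P_i^{\pi_j},\bar P^{\pi_j}),\qquad
J_t=\sum_ir(w_i)w_iD_i .
\]
After plan $\pi_j$ produces path $\tau$, the posterior is $w_i'=w_iP_i^{\pi_j}(\tau)/\bar P^{\pi_j}(\tau)$. Thus $\E w_i'=w_i$ and $\E(\sqrt{w_i'}-\sqrt{w_i})^2=2w_iD_i$. By \eqref{eq:breg}, $\Phi(\vecb w)-\E\Phi(\vecb w')\ge2J_t$. Revealing a context cannot increase the expected potential, because $\Phi$ is concave and the posterior is a martingale. Hence
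\begin{equation}\label{eq:budget}
\E\sum_{t\le T}J_t\le\tfrac12\Phi(\vecb p^*).
\end{equation}

\paragraph{Regret in one step.}
The expected regret given $F_t$ is
\[
\sum_iw_i\Bigl(V_i(x_t,\pi_i)-\sum_jw_jV_j(x_t,\pi_i)\Bigr)\le\sum_iw_i\,\tv(P_i^{\pi_i},\bar P^{\pi_i}).
\]
Let $\mathcal L=\{i:w_i\le1/K\}$. For $i\notin\mathcal L$, we use $w_i\hel^2(P_i^{\pi_i},\bar P^{\pi_i})\le D_i$ and $1/r(w_i)=\sqrt{Kw_i}\le Kw_i$. By Cauchy--Schwarz, these experts contribute at most
\[
\sum_{i\notin\mathcal L}\sqrt{2w_iD_i}\le\sqrt{2J_t\sum_{i\notin\mathcal L}\frac1{r(w_i)}}\le\sqrt{2KJ_t}.
\]
If $\mathcal L$ is nonempty, choose $k\in\mathcal L$ minimizing $D_k$. Since $r(w_i)=1$ on $\mathcal L$, we have $\sum_{i\in\mathcal L}w_iD_k\le\sum_{i\in\mathcal L}w_iD_i\le J_t$. The triangle inequality for $\hel$ gives
\[
\sum_{i,j\in\mathcal L}w_iw_j\,\hel^2(P_i^{\pi_j},P_k^{\pi_j})\le\sum_{i\in\mathcal L}w_i(2D_i+2D_k)\le4J_t .
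\]
By \eqref{eq:hel} and Cauchy--Schwarz, the experts in $\mathcal L$ contribute at most
\[
\sum_{i\in\mathcal L}w_i\,\tv(P_i^{\pi_i},P_k^{\pi_i})+\sum_{i\in\mathcal L}w_i\,\tv(P_k^{\pi_i},\bar P^{\pi_i})\le\sqrt{5120KJ_t}+\sqrt{2J_t}.
\]
The expected regret of step $t$ is therefore at most $75\sqrt{KJ_t}$. Summing over $t$, and using Cauchy--Schwarz and \eqref{eq:budget}, we get $R(T,\vecb p^*)\le75\sqrt{KT\,\Phi(\vecb p^*)/2}$. The upper bound on $\varphi$ and the inequality $75\sqrt{5/2}<120$ finish the proof. \qed

\end{document}
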